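# Representing All Linear Transforms Using Explicit Butterfly Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Products of butterfly matrices and permutations, called BP modules, give one parameterization for many fast linear transforms. Dao, Gu, Eichhorn, Rudra, and Ré showed that one or two modules capture the Fourier, Hadamard, cosine, and sine transforms and convolution. They also showed that every $N\times N$ matrix is a corner of a product of $4N+10$ modules of size $2N$. That statement rests on the Toeplitz decomposition of Ye and Lim, which is proved by algebraic geometry. We give a self-contained proof of the whole theorem, in which the factorization of an arbitrary matrix is written down directly and checked by a parity argument. It uses only $N$ modules, all with the same permutation, and each weight is $0$, $1$, or an entry of the matrix.

## 1 Introduction

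Butterfly matrices abstract the divide-and-conquer pattern of the fast Fourier transform (FFT). They have $O(N)$ parameters, can be applied in $O(N\log N)$ operations, and can be trained in place of a dense matrix. Their use raises the question of what a product of them can express. Dao et al. [4, Proposition 1] answered it by placing the standard fast transforms in the first two levels of a *BP hierarchy*, and all matrices at depth $4N+10$ once the dimension is doubled.

The claims about standard transforms follow from classical identities. The difficulty lies in the claim about all matrices. Its only proof that we know of, the one in [4], invokes the theorem that every complex matrix is a product of $2N+5$ Toeplitz matrices [11]. Each Toeplitz factor is then embedded in a circulant, each circulant is computed by two FFTs, and the extra coordinates are cleared between factors.

We instead let the modules carry out ordinary matrix-vector multiplication. One half of the coordinates holds the input and rotates it, while the other half accumulates the output, $N$ products at a time. The obstacle is weight tying: before its last factor, a butterfly matrix treats both halves identically, so the accumulator rotates along with the input. We therefore reverse the accumulator before each rotation. Its entries then alternate between positions $j$ and $-j$ modulo $N$, and each meets every input entry exactly once.

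This gives depth $N$, with no appeal to Toeplitz matrices, Fourier analysis, or genericity (Section 3.2). The full theorem is stated in Section 3.3, and the short factorizations of the standard transforms are in Appendix A.

## 2 Related Work

Ye and Lim [11] prove their Toeplitz decomposition by exhibiting a nonzero $N^2\times N^2$ minor in the Jacobian of the multiplication map. They deduce that its image contains a Zariski open set, and then pass from generic matrices to all matrices. The recent study of Ju and Kim [8] records the same bound and proof strategy. Huhtanen and Perämäki [7] write a generic complex matrix as a product of at most $2N-1$ circulant and diagonal matrices, by factoring a polynomial in a permutation matrix with diagonal coefficients. Our argument only splits the matrix into a sum, so there are no equations to solve.

The closest later work on butterflies is the kaleidoscope hierarchy of Dao et al. [5]. It represents a matrix with $s$ nonzeros by splitting it into $\lceil s/N\rceil$ sparse pieces, routing each piece, and adding the results in extra coordinates. We use the same idea of a running sum. That hierarchy allows untied blocks and transposed butterflies, so its results do not give the statement for BP modules considered here.

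Our other ingredients are also familiar. Multiplying by a matrix one cyclic diagonal at a time is a standard systolic algorithm, described for example by Halevi and Shoup [6]. Accumulating sums by shears is the mechanism of the register programs of Ben-Or and Cleve [1]. Cyclic shifts have long been known to pass through butterfly-type networks [9]. What we add is the reversal that makes these ideas compatible with tied weights.

For the standard transforms we use, as [4] does, the identities of Cooley and Tukey [3] and Makhoul [10], and claim no novelty. Makhoul's identity involves a real part. Chaumette, Gribonval, and Riccietti [2] study how to express such real parts using wider real factors.

## 3 Representing Linear Transforms

We first recall the parameterization and show that it contains the cyclic shift. We then factor an arbitrary matrix and state the resulting theorem.

### 3.1 Preliminaries

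As in [4], $N\ge2$ is a power of $2$, other sizes being padded with zeros, and $\mathbb F\in\{\mathbb R,\mathbb C\}$. Coordinates of $\mathbb F^N$ are indexed by $0,\dots,N-1$ and read modulo $N$, with standard basis $e_j$. We write $X\oplus Y$ for a block diagonal matrix and $J$ for the reversal $e_j\mapsto e_{N-1-j}$. The sizes of $I$ and $J$ are determined by context.

**Butterflies and permutations.** A *butterfly factor* is a $2\times2$ block matrix whose four blocks are diagonal and of equal size. *Butterfly matrices* $B$ and *recursive permutations* $P$ equal $[1]$ in size $1$. In size $N$ they have the form

$$
B=E\,(B'\oplus B'),\qquad P=(P'\oplus P')\,Q. \tag{1}
$$

Here $E$ is a butterfly factor, and $B'$ and $P'$ are a butterfly matrix and a recursive permutation of size $N/2$. The matrix $Q$ is obtained from $P^cP^bP^a$ by omitting any of the three factors, where $P^a$ lists the even-indexed entries before the odd-indexed ones, $P^b=J\oplus I$, and $P^c=I\oplus J$. A *module* is a product $BP$. These are the tied weights and restricted permutations of [4, Section 3.2].

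The identity is both a butterfly matrix and a recursive permutation. Since a product of two butterfly factors is a butterfly factor, we have the following rule.

> *Absorption.* If $E$ is a butterfly factor, for instance a diagonal matrix, and $M$ is a module of the same size, then $EM$ is a module.

**Case study: cyclic shift.** The shift $C_N:e_j\mapsto e_{j+1}$ is a butterfly matrix. Indeed, $C_{N/2}\oplus C_{N/2}$ agrees with $C_N$ on the standard basis, except that it sends $e_{N/2-1}$ to $e_0$ and $e_{N-1}$ to $e_{N/2}$. Hence

$$
C_N=E\,(C_{N/2}\oplus C_{N/2}),
$$

where $E$ is the butterfly factor exchanging coordinates $0$ and $N/2$. The claim follows by induction from $C_1=[1]$.

### 3.2 Factoring an Arbitrary Matrix

Fix $A\in\mathbb F^{N\times N}$. Put $C=C_N$ and $R=CJ$, so that $Re_j=e_{-j}$ and $R^2=I$.

**Splitting the matrix.** For $t=1,\dots,N$, let $D_t$ be the diagonal matrix with entries $(D_t)_{pp}=A_{(-1)^tp,\;p-t}$. We claim that

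$$
A=\sum_{t=1}^N R^tD_tC^t. \tag{2}
$$

Fix a column $j$. By the definitions,

$$
R^tD_tC^te_j=A_{i_t,\,j}\,e_{i_t},\qquad\text{where } i_t=(-1)^t(j+t).
$$

Recall that $N$ is even. As $t$ runs over the even values, $i_t=j+t$ runs once through the residues with the same parity as $j$. As $t$ runs over the odd values, $i_t=-(j+t)$ runs once through the other residues. The sum over $t$ is therefore $Ae_j$, which proves (2).

**Adding the pieces.** Define the $2N\times2N$ matrices

$$
M_t=
\underbrace{\begin{bmatrix}I&0\\ D_t&I\end{bmatrix}
\begin{bmatrix}C&0\\0&C\end{bmatrix}}_{\text{butterfly matrix}}\;
\underbrace{\begin{bmatrix}I&0\\0&J\end{bmatrix}}_{P^c}
=\begin{bmatrix}C&0\\ D_tC&R\end{bmatrix}.
$$

Each is a module by (1), because $C$ is a butterfly matrix. Multiplying these block triangular matrices gives

$$
M_N\cdots M_1=
\begin{bmatrix}C^N&0\\ \sum_{t=1}^N R^{N-t}D_tC^t&R^N\end{bmatrix}
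=\begin{bmatrix}I&0\\ A&I\end{bmatrix}, \tag{3}
$$

by (2) and $R^{N-t}=R^t$. Finally, absorb the butterfly factor $\left[\begin{smallmatrix}0&I\\ I&0\end{smallmatrix}\right]$ into $M_N$. This exchanges the two block rows of (3), so $A$ is the upper left block of a product of $N$ modules.

### 3.3 Expressivity of the BP Hierarchy

**Definition 1** ([4]). An $N\times N$ matrix belongs to $(\mathrm{BP})^k_r$ if it is the upper left $N\times N$ block of a product of $k$ modules of size $rN$. We write $(\mathrm{BP})^k$ when $r=1$.

The identity is a module, so these classes increase with $k$.

**Proposition 1.** *Let $N\ge 2$ be a power of $2$.*

1. *Over $\mathbb C$, the class $(\mathrm{BP})^1$ contains the discrete Fourier transform (DFT), the Hadamard transform, and their inverses.*
2. *Over $\mathbb C$, the class $(\mathrm{BP})^2$ contains every convolution (circulant) matrix. The discrete cosine and sine transforms (DCT and DST) are real parts of matrices in $(\mathrm{BP})^2$.*
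3. *Every $A\in\mathbb F^{N\times N}$ lies in $(\mathrm{BP})^N_2$, and hence in $(\mathrm{BP})^{4N+10}_2$, with all weights in $\mathbb F$.*

The proof is assembled in Appendix B. This is Proposition 1 of [4] with a stronger third part. The real part in the second part is the sense in which [4] captures the DCT and DST (see its Appendices A.1 and A.2).

Appendix C contains two supplements that the proof does not need. The real part can be dropped when modules may use arbitrary permutations, and the depth $N$ is optimal up to a factor of $8$.

## 4 Conclusion

The universality of the BP hierarchy follows from a recursion for the cyclic shift, a parity argument, and a product of block triangular matrices. The construction lowers the depth from $4N+10$ to $N$ and keeps real matrices real. Its weights are found by copying the entries of the target matrix into fixed positions.

## Appendix A: Factorizations of the Standard Transforms

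We write $\mathrm i$ for the imaginary unit. By absorption, the normalization of the rows of a transform does not matter.

### A.1 Fourier and Hadamard Matrices

Let $F_N=(e^{-2\pi\mathrm ikn/N})_{k,n}$ and $\Omega=\operatorname{diag}(e^{-2\pi\mathrm ik/N})_{0\le k<N/2}$. Separating even and odd $n$ gives the first identity below. The second defines the Hadamard matrix, starting from $H_1=[1]$:

$$
F_N=\begin{bmatrix}I&\Omega\\ I&-\Omega\end{bmatrix}(F_{N/2}\oplus F_{N/2})P^a,
\qquad
H_N=\frac1{\sqrt2}\begin{bmatrix}I&I\\ I&-I\end{bmatrix}(H_{N/2}\oplus H_{N/2}). \tag{4}
$$

By (1) and induction, both are modules. So are their inverses, $F_N^{-1}=N^{-1}\overline{F_N}$ and $H_N^{-1}=H_N$.

### A.2 Convolution

Cyclic convolution satisfies $F_N(h*x)=\operatorname{diag}(F_Nh)F_Nx$. The matrix of $x\mapsto h*x$ is therefore the product of the two modules $F_N^{-1}$ and $\operatorname{diag}(F_Nh)F_N$.

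### A.3 Cosine and Sine Matrices

With $\varphi_n=\pi(2n+1)/(2N)$, the transforms are

$$
\mathrm{DCT}_{kn}=\cos(k\varphi_n),\qquad \mathrm{DST}_{kn}=\sin((k+1)\varphi_n).
$$

The permutation $Q=P^cP^a$ sends $e_n$ to $e_m$, where $m=n/2$ for even $n$ and $m=N-(n+1)/2$ for odd $n$. In both cases,

$$
\theta_m:=\frac{\pi(4m+1)}{2N}\equiv(-1)^n\varphi_n\pmod{2\pi}.
$$

Let $G=\operatorname{diag}(e^{-\pi\mathrm ik/(2N)})F_N$, so that $G_{km}=e^{-\mathrm ik\theta_m}$. Let $\Lambda$ be diagonal with $\Lambda_{mm}=(-1)^n\,\mathrm i\,e^{-\mathrm i\theta_m}$. Then

$$
(GQ)_{kn}=e^{-\mathrm ik\theta_m},\qquad
(G\Lambda Q)_{kn}=(-1)^n\,\mathrm i\,e^{-\mathrm i(k+1)\theta_m}.
$$

Thus $\mathrm{DCT}=\operatorname{Re}(G\cdot Q)$ and $\mathrm{DST}=\operatorname{Re}(G\cdot\Lambda Q)$. The matrix $Q$ is a module by (1), and $G$ and $\Lambda Q$ are modules by absorption.

## Appendix B: Proof of Proposition 1

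1. Appendix A.1 writes the DFT, the Hadamard transform, and their inverses as single modules.
2. Appendix A.2 gives two modules for convolution, and Appendix A.3 gives two each for the DCT and DST.
3. Section 3.2 writes $A$ as the upper left block of a product of $N$ modules of size $2N$ over $\mathbb F$. Appending $3N+10$ identity modules gives $A\in(\mathrm{BP})^{4N+10}_2$. ∎

## Appendix C: Further Observations on the BP Hierarchy

In [4, equation (2)], modules are introduced with arbitrary permutations, and the family in our (1) is imposed afterwards for learning. Call a butterfly matrix times an arbitrary permutation a *free module*. Weights are still tied, and absorption still applies. With free modules the real part is unnecessary. We do not claim this for the restricted permutations, and [4] does not prove it for either family.

**Proposition 2.** *The DCT and DST matrices are each a product of two free modules of size $N$ over $\mathbb C$.*

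*Proof.* Use the notation of Appendix A.3, and put $K_N=(I+\mathrm iR)/(1+\mathrm i)$. Row $0$ of $GQ$ is real. Since $e^{-\mathrm iN\theta_m}=-\mathrm i$, the conjugate of row $k\ge1$ is $\mathrm i$ times row $N-k$. Therefore

$$
\mathrm{DCT}=(\Delta K_N)(GQ),\qquad \Delta=\operatorname{diag}\left(1,\tfrac{1+\mathrm i}2,\dots,\tfrac{1+\mathrm i}2\right).
$$

For the DCT it remains to show that $K_N$ is a free module. It fixes coordinates $0$ and $N/2$, and applies $\frac1{1+\mathrm i}\left[\begin{smallmatrix}1&\mathrm i\\ \mathrm i&1\end{smallmatrix}\right]$ to each remaining pair $\{k,N-k\}$. In particular, $K_2=I$. For $N\ge4$, let $W$ exchange $N/2-k$ with $N-k$ for all $0<k<N/4$. Then $W(K_{N/2}\oplus K_{N/2})W$ acts as $K_N$ does, except that it fixes the coordinates $N/4$ and $3N/4$. Mixing that pair is a butterfly factor $E$, so

$$
K_N=EW\,(K_{N/2}\oplus K_{N/2})\,W.
$$

As $W$ is both a butterfly factor and a permutation, $K_N$ is a free module by induction.

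For the DST, let $Z_N=I\oplus(-I)$. The identity $\sin((k+1)\varphi_n)=(-1)^n\cos((N-1-k)\varphi_n)$ gives

$$
\mathrm{DST}=J\cdot\mathrm{DCT}\cdot\operatorname{diag}((-1)^n)=(J\Delta K_N)(GZ_NQ).
$$

By induction in (1), $JBJ$ is a butterfly matrix whenever $B$ is. Since $JB=(JBJ)J$, the first factor is a free module. For $N\ge4$ we have $P^aZ_N=(Z_{N/2}\oplus Z_{N/2})P^a$. Hence $F_NZ_N$ satisfies the Fourier recursion in (4), starting from the butterfly factor $F_2Z_2$. It is therefore a module, and the second factor is a free module by absorption. ∎

The last observation is a parameter count, as in [4, Appendix D].

**Proposition 3.** *If $(\mathrm{BP})^k_2=\mathbb F^{N\times N}$, then $k>N/8$.*

*Proof.* A butterfly matrix of size $2N$ has $4N+2N+\dots+4=8N-4$ weights, and there are finitely many choices of permutations. Thus $(\mathrm{BP})^k_2$ is a finite union of polynomial images of $\mathbb F^{k(8N-4)}$. It has measure zero unless $k(8N-4)\ge N^2$. ∎
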